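# Undecidability of Correlated Equilibrium Payoffs in Non-Polyhedral Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When the action sets of a convex game are polytopes, its correlated equilibrium payoffs are those of a finite game on the corners, and a finite-dimensional set of action transformations suffices to learn them. We show that neither fact extends further. Fix any compact convex semialgebraic set that is not a polytope, such as a disc. For a fixed, sufficiently large number of players, all choosing from this set and receiving multi-affine payoffs, it is undecidable whether the first player's best correlated equilibrium payoff is 0 or 1. With specially chosen action sets two players suffice, and even uniqueness of correlated equilibrium is undecidable. By contrast, the best payoff is computable in semialgebraic games with at most one non-polyhedral action set. We also show that finite-element regret is optimal in its number of features. A feature map that spans the affine functions and is fixed before the game needs one feature per extreme point to guarantee correlated equilibrium payoffs, even approximately.

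## 1. Introduction

Suppose that several agents play a game repeatedly, and that each drives its average swap regret to zero. Their empirical play then approaches the set of correlated equilibria. To know what this guarantee is worth, we need to know which payoffs that set allows. In a matrix game, a linear program gives the answer.

Gordon, Greenwald, and Marks (2008) carry this picture over to convex games with *polyhedral* action sets. Such a game has the same correlated equilibrium payoffs as its finite *corner game*. They also introduce *finite-element* transformations, which are linear in a feature vector with one entry per corner. Minimizing regret against this finite-dimensional set, and rounding to corners, leads to correlated equilibrium.

Their general algorithm applies to curved action sets too, and they discuss the Euclidean ball. Is there, then, a substitute for the corner game or for finite elements on a ball? One might expect so, since the payoffs have finitely many coefficients and the Nash equilibria form a semialgebraic set.

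Earlier work leaves this question open. Swap regret can be minimized on general convex sets (Stoltz & Lugosi, 2007; Dagan et al., 2024; Peng & Rubinstein, 2024), but these algorithms do not describe the set that they approach. Stein et al. (2011b) compute convergent outer approximations to that set in polynomial games. Stein et al. (2011a) show that finitely many moments cannot determine whether a *distribution* is a correlated equilibrium. Their example is polyhedral, however, so its equilibrium *payoffs* are still given by a linear program.

Known hardness results concern decidable problems. Optimizing over correlated equilibria of extensive-form games is NP-hard with two players (von Stengel & Forges, 2008) and PSPACE-hard with many (Cheval et al., 2025). Finding a sufficiently accurate correlated equilibrium with polynomial support is PPAD-hard in polytope games (Anagnostides et al., 2026).

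We show that, among semialgebraic sets, polytopes are the exact limit of computability. On *every* other compact convex semialgebraic set, games with a fixed number of players can encode the halting problem in a payoff gap of 0 versus 1 (Theorem 5). The main geometric step is to show that any curved piece of boundary supports a multi-affine test of whether several players hold the same real number. We also determine how many players need curved sets: two can suffice (Theorem 6), and one cannot (Proposition 7).

We then return to regret. A feature map chosen before the game cannot be smaller than the finite-element map (Theorem 8). If semialgebraic features may depend on the game, then finitely many suffice for any given accuracy, but no algorithm can find them (Theorem 9).

## 2. The General Construction

In a **convex game**, player $i$ chooses $a_i$ from a compact convex set $A_i\subset\mathbb R^{d_i}$. Its payoff $r_i(a)$ is affine in each player's action separately. (Appending a constant coordinate makes the payoffs multi-linear.) Let $\Phi_i$ be a set of measurable maps from $A_i$ to itself. A Borel distribution over joint actions is a **$\langle\Phi_i\rangle$-equilibrium** if

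$$\mathbb E\,[r_i(\phi(a_i),a_{\neg i})-r_i(a)]\le 0\qquad\text{for all } i \text{ and } \phi\in\Phi_i .$$

It is a **correlated equilibrium** (CE) if this holds for the set $\Phi_{\rm SWAP}$ of all measurable maps. Equivalently, $a_i$ almost surely maximizes the affine function $\mathbb E[r_i(\cdot,a_{\neg i})\mid a_i]$ over $A_i$. We write $\mathrm{val}(G)$ for the supremum of player 1's payoff over the CEs of $G$.

A set is **semialgebraic** if it is defined by a finite Boolean combination of polynomial inequalities. The sets and payoffs in our computational statements have real algebraic coefficients. We use Tarski's theorem: first-order statements about such data are decidable, and have the same truth value over the reals and the real algebraic numbers. See Bochnak et al. (1998) for this and other standard facts about semialgebraic sets.

We also use **rounding**, as in the corner game. Suppose that $A_i$ is the convex hull of a compact semialgebraic set $X_i$. By Carathéodory's theorem and semialgebraic selection, we can measurably replace $a_i$ by a random point $\tilde a_i\in X_i$ with mean $a_i$. Doing so independently for any subset of the players preserves expected payoffs. It also takes CEs to CEs, since applying $\phi$ after rounding pays the same as applying $a_i\mapsto\mathbb E[\phi(\tilde a_i)\mid a_i]$ before it.

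### 2.1. Programs and Circulations

Stein et al. (2011a) build correlated equilibria from invariant measures. We will build games in which every nontrivial CE must come from an invariant measure of a prescribed process.

A **program** has finitely many control states and one register. A **configuration** is a pair $(q,z)$ of a control state and a register value $z\in[0,1]$. The program has finitely many **rules**, each of the form

$$(q,\sigma(t))\ \xrightarrow{\,b\,}\ (q',\tau(t)).$$

Here $b\in\{0,1,2\}$ is the rule's **face**. Each of $\sigma,\tau:[0,1]\to[0,1]$ is a ratio of two affine functions with rational coefficients, with denominator positive on $[0,1]$. A **move** is a rule together with a value $t\in[0,1]$. The configurations on its left and right are its **tail** and **head**.

Imagine that a fair three-sided die is rolled at each step, and that a controller must then take a move with that face from the current configuration. A steady state of this process is a **circulation**: a Borel distribution $\nu$ over moves such that

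$$\nu(\text{face}=b,\ \text{tail}\in C)=\tfrac13\,\nu(\text{head}\in C)\tag{1}$$

for every face $b$ and every Borel set $C$ of configurations.

We reduce from counter machines (Minsky, 1967). These have finitely many nonnegative integer counters and three kinds of instruction:

- increment a counter and go to $q'$;
- test a counter, decrementing it and going to $q'$ if it is positive, and going to $q''$ otherwise;
- halt.

Fix a universal counter machine with first instruction $q_0$. Let $H$ be the set of $k$ for which it halts from counter values $(k,0,\dots,0)$. This set is complete among recursively enumerable sets, and in particular undecidable.

**Theorem 1** *There is a computable sequence of programs $\Pi_k$, all with the same numbers of control states and rules, such that $\Pi_k$ has a circulation if and only if $k\notin H$.*

PROOF: Assign distinct primes to the counters, starting with 2. Following Minsky, encode the counters as the exponents in the factorization of an integer $n$. We store $z=1/n$ in the register. Call $(q_0,2^{-k})$ the *root*. The rules of $\Pi_k$ appear in Fig. 1. To test whether a prime $m$ divides $n$, the controller guesses the residue of $n$, and the die may send that guess to an audit.

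---

In rules 2–6, $m$ is the prime of the counter used by instruction $q$. Rules 3–6 are present for each test instruction $q$ and each $j\in\{1,\dots,m\}$. An arrow with two faces stands for two rules.

1. For every control state $q$, including guess and audit states: $(q,t)\xrightarrow{0}\text{root}$.
2. For an increment instruction: $(q,t)\xrightarrow{1,2}(q',t/m)$.
3. $(q,t)\xrightarrow{1,2}(\mathrm{guess}_{q,j},t)$.
4. $(\mathrm{guess}_{q,m},t/m)\xrightarrow{1}(q',t)$, and $(\mathrm{guess}_{q,j},t)\xrightarrow{1}(q'',t)$ for $j<m$.
5. $(\mathrm{guess}_{q,j},t)\xrightarrow{2}(\mathrm{audit}_{q,j},t)$.
6. $(\mathrm{audit}_{q,j},\frac{t}{1+mt})\xrightarrow{1,2}(\mathrm{audit}_{q,j},t)$, and $(\mathrm{audit}_{q,j},1/j)\xrightarrow{1,2}\text{root}$.

*Figure 1.* The program $\Pi_k$.

---

For a positive integer $n$, rule 6 acts on register value $1/n$ as follows. If $n>m$, it replaces $n$ by $n-m$. If $n=j$, it returns to the root. Otherwise it offers no move.

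Suppose that $k\notin H$. Consider the countable set consisting of the configurations of the machine's run, the correct guesses, and their audits. Each member has, for each face, a move whose head is also a member. Fix such moves and roll the die. The resulting Markov chain jumps to the root with probability at least $1/3$ at every step, so it has a stationary distribution. The law of a move taken in stationarity satisfies (1).

Conversely, let $\nu$ be a circulation. Call a configuration *charged* if it is the head with positive probability. The root is charged, since face 0 has probability $1/3$. Every configuration has finitely many successors, because each rule has $\sigma$ injective or $\tau$ constant. So, by (1), a charged configuration has a charged successor for each face.

It follows by induction on $n$ that $(\mathrm{audit}_{q,j},1/n)$ can be charged only if $n\equiv j \pmod m$. Now let $(q,1/n)$ be charged, where $q$ is an instruction. Then $q$ is not a halt instruction, since those have no rule with face 1. If $q$ is an increment, the machine's next configuration is charged. If $q$ is a test, some $(\mathrm{guess}_{q,j},1/n)$ is charged. Its audit is charged by rule 5, so the guess is correct, and rule 4 charges the machine's next configuration. Starting from the root, we conclude that the machine never halts. □

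### 2.2. Circulations as Conditional Expectations

Incentive constraints concern conditional expectations, so we restate (1) in that form.

**Lemma 2** *From a program one can compute a polynomial $W\ge0$ with rational coefficients in ten variables $(s_0,\dots,s_3,\omega_0,\dots,\omega_3,t,u)$, with the following properties. Its degree is at most eight times the number of rules, and its real zeros lie in $[-1,1]^{10}$. The program has a circulation if and only if some distribution on these zeros satisfies*

$$\mathbb E[\omega_b\mid s_b]=0\qquad(b=0,1,2,3).\tag{2}$$

PROOF: Number the control states, and separately the rules, by nonnegative integers below some $J$. Give the configuration (state $j$, value $z$) the code $(2j+z)/2J$, and the move (rule $j$, value $t$) the code $(2j+t)/2J$. Both codings are injective.

For each rule $e$ and each *end*, tail or head, impose these equations:

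- $t(1-t)=u^2$;
- $s_3$ is the code of $(e,t)$;
- $s_0,s_1,s_2$ all equal the code of the configuration at that end;
- at the tail, $\omega_3=1$ and $\omega_b=\mathbf 1[e\text{ has face }b]$ for $b\le2$;
- at the head, $\omega_3=-1$ and $\omega_b=-1/3$ for $b\le 2$.

Clear denominators and sum the squared residuals. Let $W$ be the product of these sums over all rules and ends. The first equation forces $t\in[0,1]$, and the claims about the degree and the zeros follow.

Apart from the sign of $u$, a zero of $W$ is just a move together with an end. Condition (2) for $b=3$ says that the end is a fair coin flip, independent of the move. Given this, (2) for $b\le2$ says that the law of the move satisfies (1). □

## 3. Specific Games

### 3.1. Any Curved Action Set

A multi-affine payoff cannot square a player's action. A standard remedy is to read the factors of a monomial from different *copy* players (see, e.g., Anagnostides et al., 2026). We need the copies to agree exactly, even though a correlating device is free to give them different recommendations. The next two lemmas show that curvature lets us enforce this.

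**Lemma 3** *Let $A$ be a compact convex semialgebraic set that is not a polytope. There are an affine map $P:A\to\mathbb R^2$ and a polynomial $f(x,y)$, both with algebraic coefficients, such that:*

*(a) over an open interval containing $[-1,1]$, the lower boundary of $P(A)$ is the graph of an analytic function $\gamma$ with $\gamma''>0$;*

*(b) $f$ vanishes on the arc $\Gamma=\{(x,\gamma(x)):|x|\le1\}$, and $f_y=\partial f/\partial y$ is positive on the convex hull of $\Gamma$.*

PROOF: A compact convex set whose planar projections are all polygons is a polytope (Klee, 1959). So some linear image of $A$ in $\mathbb R^2$ has infinitely many extreme points. This is a first-order property of the linear map, because a semialgebraic set is infinite exactly when it has a non-isolated point. By Tarski's theorem we may choose the map with algebraic coefficients.

The lower and upper boundaries of the image are graphs of semialgebraic functions. They are therefore piecewise analytic, and they are not both piecewise affine. After a reflection, the lower boundary $\gamma$ is analytic with $\gamma''>0$ on some open interval.

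Among nonzero polynomials with algebraic coefficients that vanish on this piece of the graph, let $f$ have least degree in $y$. That degree is positive, so by minimality $f_y$ is nonzero at some point of the piece. Restrict to a small arc around that point, choose the sign of $f$, and translate and rescale $x$. □

By (a), the tangent line at any $w\in\Gamma$ supports $P(A)$ and meets it only at $w$. Differentiating $f(x,\gamma(x))=0$ gives $\nabla f(w)=f_y(w)\,(-\gamma'(x),1)$. Hence, for $w\in\Gamma$ and $w'\in P(A)$,

$$\nabla f(w)\cdot(w'-w)\ge0,\quad\text{with equality if and only if }w'=w.\tag{3}$$

Let $g$ be a polynomial on $\mathbb R^2$ and let $n\ge\deg g$. Define its **polarization** $g^{[n]}(w_1,\dots,w_n)$ by averaging each monomial over all ways of reading its factors from distinct points $w_i$. This function is affine in each $w_i$, and it equals $g(w)$ when all the points equal $w$.

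For example, $g=1-x^2-y^2$ has $g^{[2]}=1-w_1\cdot w_2$, which tests equality on the unit circle. For a general arc we use more copies.

**Lemma 4** *For all sufficiently large $n$, $f^{[n]}\ge0$ on $\Gamma^n$, with equality if and only if $w_1=\dots=w_n$.*

PROOF: Let $\bar w=(\bar x,\bar y)$ be the mean of the points. Put $\delta_i=w_i-\bar w$ and $\Delta=\frac1n\sum_i\|\delta_i\|^2$. There are positive constants $c_1,c_2,c_3$, independent of $n$, such that

$$f(\bar w)\ \ge\ c_1(\bar y-\gamma(\bar x))\ \ge\ \frac{c_2}{n}\sum_i(x_i-\bar x)^2\ \ge\ c_3\Delta .$$

The first inequality integrates $f_y$ along a vertical segment in the convex hull of $\Gamma$. The second uses strong convexity of $\gamma$, and the third uses its Lipschitz continuity.

Next we compare $f^{[n]}$ with $f(\bar w)$. This amounts to comparing sampling without and with replacement, as in Diaconis and Freedman (1980), but we need an error proportional to $\Delta$.

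Substitute $w_i=\bar w+\delta_i$ in $f^{[n]}$ and expand. The terms with no $\delta$ sum to $f(\bar w)$, and those with one $\delta$ average to zero. There are boundedly many other terms. Each is a bounded coefficient times the average of

$$\ell_1(\delta_{i_1})\cdots \ell_h(\delta_{i_h})$$

over distinct $i_1,\dots,i_h$, where $2\le h\le\deg f$ and each $\ell_j$ is a coordinate function.

The sum of this product over *all* index tuples is zero, since $\sum_i\delta_i=0$. Its sum over distinct indices is thus minus its sum over tuples with a repeat. With $R$ the diameter of $\Gamma$, the latter has absolute value at most

$$\binom h2(nR)^{h-2}\sum_i\|\delta_i\|^2=O(n^{h-1}\Delta).$$

Dividing by $n(n-1)\cdots(n-h+1)$ gives $O(\Delta/n)$. So $f^{[n]}\ge(c_3-O(1/n))\Delta$ on $\Gamma^n$. When $\Delta=0$, we have $f^{[n]}=f(w_1)=0$. □

**Theorem 5** *Let $A$ be a compact convex semialgebraic set, and consider convex games in which every player's action set is $A$.*

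*(a) If $A$ is a polytope, $\mathrm{val}$ can be computed exactly.*

*(b) Otherwise, there are a number $N$ and a computable sequence of $N$-player games $G_k$, with payoffs in $[-1,1]$, such that $\mathrm{val}(G_k)=0$ for $k\in H$ and $\mathrm{val}(G_k)=1$ for $k\notin H$. In particular, no algorithm approximates $\mathrm{val}$ with additive error less than $1/2$.*

PROOF: Part (a) is the linear program for the corner game (Gordon et al., 2008, Propositions 3 and 4).

For (b), take $P,f,\gamma,\Gamma$ from Lemma 3, and take $W$ from Lemma 2 applied to $\Pi_k$. Choose $n\ge\max(\deg f,\deg W)$ large enough for Lemma 4. One $n$ works for all $k$. Fix an affine map $\lambda$ from $A$ onto $[0,1]$ with algebraic coefficients. We call $P(a_i)=(x,y)$ the *point* of player $i$.

Each of the ten variables of $W$ has $n$ **copies** and one **guide**. There are also four **bettors**, indexed by $b=0,\dots,3$, two **referees**, and player 1. Thus $N=10n+17$. Define the following quantities.

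- $\rho\in[0,1]$ is the product of the two referees' values of $\lambda$.
- The *slope* of a guide with action $a_i$ is $\theta=(1-\lambda(a_i))\gamma'(-1)+\lambda(a_i)\gamma'(1)$.
- $F$ is the sum, over the ten variables, of $f^{[n]}$ evaluated at the points of that variable's copies.
- $\widehat W$ is $W$ with the $h$th power of each variable replaced by the product of the $x$-coordinates of its first $h$ copies.
- $T_b$ is the polarization of $w\mapsto\nabla f(w)\cdot(w'-w)$, evaluated at the points of the copies of $s_b$. Here $w'$ is the point of bettor $b$.
- $\hat\omega_b$ is the $x$-coordinate of the first copy of $\omega_b$.

Fig. 2 gives the payoffs. All are multi-affine with algebraic coefficients. Scaling the payoffs of players other than player 1 into $[-1,1]$ changes no incentives.

| Player | Payoff |
|---|---|
| player 1 | $\rho$ |
| a guide | $0$ |
| a copy with point $(x,y)$, whose guide has slope $\theta$ | $\rho\,(\theta x-y)$ |
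| bettor $b$, with point $(x,y)$ | $\rho\,\hat\omega_b\,x$ |
| first referee | $-\rho F$ |
| second referee | $-\rho\,(\widehat W+\sum_bT_b)$ |

*Figure 2.* The game $G_k$.

Any profile in which both referees choose $\lambda=0$ is an equilibrium, so $0\le\mathrm{val}(G_k)\le1$.

*Suppose that $\Pi_k$ has a circulation.* Draw a zero of $W$ from a distribution satisfying (2). For a variable with value $\xi$, put its copies at $(\xi,\gamma(\xi))$ and give its guide slope $\gamma'(\xi)$. Put bettor $b$ at $(s_b,\gamma(s_b))$, and let both referees choose $\lambda=1$. In each case use the least-norm action with the required image. Player 1 takes any fixed action.

Each copy is then best responding. Bettor $b$'s action is a function of $s_b$, so by (2) all of its actions have conditional payoff zero. The referees get zero whatever they do, since $F=\widehat W=T_b=0$. The remaining players cannot affect their own payoffs. So this is a CE, and it pays player 1 exactly 1.

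*Suppose that some CE $\mu$ has $\mathbb E_\mu\rho>0$.* Let $\mu'$ have density $\rho/\mathbb E_\mu\rho$ with respect to $\mu$. The statements below hold $\mu'$-almost surely. In particular, $\mathbb E_\mu[\rho\mid a_i]>0$ for every $i$.

First, a copy's conditional payoff is a positive multiple of $\bar\theta x-y$ for some $\bar\theta\in[\gamma'(-1),\gamma'(1)]$. The unique maximizer in $P(A)$ is the point of $\Gamma$ with slope $\bar\theta$. So every copy's point lies on $\Gamma$, and $F\ge0$.

Second, the first referee can secure zero by choosing $\lambda=0$, so $\mathbb E_{\mu'}F\le0$. By Lemma 4, the copies of each variable agree. Take their common $x$-coordinate as that variable's value.

Third, agreement gives $\widehat W=W\ge0$, and it gives $T_b\ge0$ by (3). The second referee can also secure zero, so all these quantities vanish. Hence the variables form a zero of $W$, and bettor $b$ has $x=s_b$.

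Finally, bettor $b$ maximizes $x$ times the coefficient

$$\mathbb E_\mu[\rho\,\hat\omega_b\mid a_i]=\mathbb E_\mu[\rho\mid a_i]\;\mathbb E_{\mu'}[\omega_b\mid a_i],$$

where $a_i$ is its own action. By Lemma 3(a), its choice $x\in[-1,1]$ is strictly inside the available range. The coefficient must therefore be zero. Since $s_b$ is a function of $a_i$, condition (2) holds under $\mu'$, and $\Pi_k$ has a circulation.

Theorem 1 completes the proof. □

### 3.2. Two Players

If we may design the action sets, two players can do all of this work. One holds a configuration and the other holds a move. Optional bets control their conditional beliefs, in the spirit of the gadgets of Cheval et al. (2025). A default equilibrium creates the gap, as in Conitzer and Sandholm (2008).

**Theorem 6** *There are fixed semialgebraic sets $A_1,A_2$, each the convex hull of finitely many points and parabolic arcs, and a computable sequence of games $G'_k$ on them with rational bilinear payoffs, with the following property. If $k\in H$, then $G'_k$ has a unique CE, which pays both players 0. If $k\notin H$, it has a further CE that pays both players 1, and $\mathrm{val}(G'_k)=1$.*

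PROOF: We first list *basic* actions. A *clock* is an element $c\in\mathbb Z/3\mathbb Z$.

- Player 1 may quit, place a bet $(c,b)$ on a clock and a face, or take an *active* action $(c,q,z)$, where $(q,z)$ is a configuration of $\Pi_k$.
- Player 2 may quit, place a bet $c$ on a clock, or take an *active* action $(c,e,t)$, where $(e,t)$ is a move.

Represent quitting and each bet by a separate unit vector. Represent $(c,q,z)$ by $(1,z,z^2)$ in a block of coordinates reserved for $(c,q)$, with zeros elsewhere. Represent $(c,e,t)$ in the same way. Let $A_i$ be the convex hull of player $i$'s basic actions; it does not depend on $k$. A payoff on basic actions extends bilinearly if, on each pair of blocks, it has degree at most two in each of $z$ and $t$.

Active actions $(c,q,z)$ and $(c',e,t)$ form a *tail pair* if $c=c'$ and $(q,z)$ is the tail of $(e,t)$. They form a *head pair* if $c=c'+1$ and $(q,z)$ is its head.

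Define a penalty $V$ on active pairs. If $c=c'$ and $q$ is the tail state of $e$, write $\sigma=\sigma_1/\sigma_2$ and set $V=(z\sigma_2(t)-\sigma_1(t))^2$. If $c=c'+1$ and $q$ is the head state of $e$, do the same with $\tau$. Otherwise set $V=1$. Then $V\ge0$, with equality exactly on tail and head pairs.

Each player receives a bonus of 1 when its opponent is active. The bonus does not affect incentives. In addition, each player receives a *stake*. Quitting has stake 0. Any other action has stake $-1$ against an opponent who is not active. Against an active opponent with clock $c'$, the stakes are as follows.

- An active action has stake $-V$.
- Player 2's bet $c$ has stake $1$ if $c'=c$, and $-1$ otherwise.
- Player 1's bet $(c,b)$ has stake $3\cdot\mathbf 1[\text{the opponent's move has face }b]$ if $c'=c$. It has stake $-1$ if $c'=c-1$, and $-3$ if $c'=c+1$.

Both players quitting is always an equilibrium, with payoffs zero.

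*Suppose that $\nu$ is a circulation.* Give player 2 a move drawn from $\nu$ and an independent uniform clock. Flip a fair coin to complete this action to a tail pair or a head pair. Both stakes are zero, so only a bet could be a profitable deviation.

Player 2 regards two clocks as equally likely, so none of its bets gains. Now condition on player 1's action, with clock $c$. By (1), the opponent has clock $c-1$ with probability $1/2$, and has clock $c$ and any given face with probability $1/6$. So bet $(c,b)$ earns $3/6-1/2=0$. Bet $(c-1,b)$ earns at most $3/2-3/2=0$, and bet $(c+1,b)$ always loses. This is a CE paying both players 1.

*Now take any CE,* and round it to a CE $\mu$ on basic actions. An active action never has positive stake, while quitting secures zero. So, almost surely, an active player is part of a tail or head pair. A player who bets must then face an inactive opponent and would rather quit, so bets have probability zero. Thus $\mu$ consists of mutual quitting, a measure $\mu^-$ on tail pairs, and a measure $\mu^+$ on head pairs. Its payoffs are at most 1.

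Let $D$ be a Borel set of player 2's active actions with clock $c$. Switching to bet $c+1$ on $D$ is unprofitable, so

$$\mu^+(a_2\in D)\le\mu^-(a_2\in D).\tag{4}$$

Let $C$ be a Borel set of player 1's active actions with clock $c$. Switching to bet $(c,b)$ on $C$ is unprofitable, so

$$3\,\mu^-(a_1\in C,\ \text{face}=b)\le\mu^+(a_1\in C).\tag{5}$$

Summing (4) over clocks shows that $\mu^+$ has at most the total mass of $\mu^-$. Summing (5) over clocks and faces shows the reverse. Hence (4) and (5) are equalities for all $D$, $C$, and $b$.

If the common mass is positive, normalize it and forget the clocks. By (4), $\mu^+$ and $\mu^-$ give the same law to the move. By (5), that law is a circulation.

So, when $k\in H$, both players quit almost surely under $\mu$. The original actions are the conditional means of the rounded ones, so both players also quit in the original CE. □

### 3.3. One Curved Action Set

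Theorem 6 uses as few non-polyhedral action sets as possible.

**Proposition 7** *If all action sets are semialgebraic and at most one is not a polytope, then $\mathrm{val}$ can be computed exactly.*

PROOF: Choose $i$ so that every other player has a polytope, and round those players to corners. Let $\eta$ be the conditional distribution of their corner profile given $a_i$. Player $i$'s constraint says that $(a_i,\eta)$ lies in the compact semialgebraic set $B$ of pairs in which $a_i$ is a best response to $\eta$.

The other players have finitely many constraints, one for each replacement of a corner by another. Each of these constraints, like each payoff, involves only the expectation of a polynomial in $(a_i,\eta)$. Conversely, any distribution on $B$ that meets the constraints induces a CE.

The possible vectors of expectations form the convex hull of a polynomial image of $B$. Carathéodory's theorem gives a first-order description of this hull, and Tarski's theorem lets us optimize over it. □

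## 4. Regret and Equilibrium Payoffs

Gordon et al. (2008) represent a transformation as $a\mapsto\phi K(a)$, where $K:A\to\mathbb R^p$ is a feature map and $\phi$ is a matrix. Let $\Phi_K$ be the set of all such maps that send $A$ into itself.

For a polytope with $p$ corners, their finite-element features are barycentric coordinates. There are $p$ of them, and they span the affine functions. Rounding $a$ to a corner drawn from $K(a)$ turns every transformation of corners into a member of $\Phi_K$. So finite-element equilibria have the payoffs of correlated equilibria.

We now show that even one fewer feature is too few, for every polytope. We assume that the features span the affine functions, which can always be arranged by adding at most $\dim A+1$ of them. The proof uses a dimension count like that of Stein et al. (2011a), and converts it into a payoff gap.

**Theorem 8** *Let $A$ be any compact convex set with more than $p$ extreme points, and let the coordinates of $K:A\to\mathbb R^p$ span a space containing the affine functions. For each $\epsilon\in(0,1)$ there is a two-player convex game $G$ with payoffs in $[-1,1]$ such that:*

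*(a) player 1 chooses from $A$, and player 2 from a simplex with $p+2$ corners;*

*(b) $\mathrm{val}(G)\le\epsilon$;*

*(c) some $\langle\Phi_K,\Phi_{\rm SWAP}\rangle$-equilibrium pays player 1 at least $1-\epsilon$.*

PROOF: Exposed points are dense among extreme points (Rockafellar, 1970, Theorem 18.6). So $A$ has distinct exposed points $v_0,\dots,v_p$. Choose affine functions $D_j:A\to[0,1]$ such that $D_j$ vanishes exactly at $v_j$. There is a nontrivial relation $\sum_j\alpha_jK(v_j)=0$. After renumbering and scaling, $\alpha_0=1$.

Put $\delta=\epsilon/2$, $\eta_0=1-\delta$, and $\eta_j=\delta/p$ for $j\ge1$. Player 2's corners are *quit* and $0,\dots,p$. If player 2 quits, both payoffs are zero. Otherwise

$$r_1(a,j)=(1-\delta)\mathbf 1[j=0]+\kappa\,\frac{\alpha_j}{\eta_j}D_0(a),\qquad r_2(a,j)=-D_j(a).$$

Here $\kappa>0$ is small enough that the second term of $r_1$ never exceeds $\delta$ in absolute value.

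Take a CE, and round player 2 to corners. Since quitting is available, player 2 plays $j$ only when $a=v_j$, almost surely. So, given $a=v_0$, player 2 either quits or plays 0. If 0 had positive probability, player 1 would gain by moving away from $v_0$. Thus 0 is never played, which proves (b).

Now play $(v_j,j)$ with probability $\eta_j$. Player 2 always receives its maximum payoff. Player 1's gain from a transformation $\phi K$ is

$$\kappa\sum_j\alpha_j\big[D_0(\phi K(v_j))-D_0(v_j)\big].$$

The bracket is a fixed linear combination of the features at $v_j$, so the gain is zero. For the same reason $\sum_j\alpha_jD_0(v_j)=0$. Player 1's payoff is therefore $(1-\delta)^2\ge1-\epsilon$. □

A compact convex set that is not a polytope has infinitely many extreme points. On such a set, then, no finite feature map works for all games.

### 4.1. Features Chosen for the Game

Theorem 8 leaves open the possibility of examining the game first, and then choosing a fine enough mesh or a high enough polynomial degree. Call a collection $\Phi=\langle\Phi_i\rangle$ **explicit** if each $\Phi_i$ is specified by a bounded semialgebraic feature map and a semialgebraic set of matrices. Let $\mathrm{val}_\Phi(G)$ be the supremum of player 1's payoff over $\Phi$-equilibria. Clearly $\mathrm{val}_\Phi(G)\ge\mathrm{val}(G)$.

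Part (b) below adapts the density argument of Stoltz and Lugosi (2007) and parallels the outer approximations of Stein et al. (2011b). Part (c) shows that such approximations have no computable stopping rule.

**Theorem 9** *Let $G$ be a convex game with semialgebraic action sets.*

*(a) For explicit $\Phi$, $\mathrm{val}_\Phi(G)$ can be computed exactly.*

*(b) There is a computable sequence of explicit collections $\Phi^n$ with $\mathrm{val}_{\Phi^n}(G)\downarrow\mathrm{val}(G)$.*

*(c) For the games of Theorem 5(b), and likewise those of Theorem 6, no algorithm takes $G$ and always returns an explicit $\Phi$ with $\mathrm{val}_\Phi(G)<\mathrm{val}(G)+1$.*

PROOF: (a) The expected gain from a transformation is an affine function of its matrix. The coefficients of this function, and player 1's payoff, are expectations of finitely many bounded semialgebraic functions. The vector of these expectations ranges over the convex hull of the joint range of those functions. Carathéodory's and Tarski's theorems apply as in Proposition 7.

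(b) Enumerate the polynomial maps $\mathbb R^{d_i}\to\mathbb R^{d_i}$ with rational coefficients, and follow each by Euclidean projection onto $A_i$. The resulting transformations are continuous and semialgebraic. Let $\Phi^n_i$ be the convex hull of the first $n$, with their coordinates as features.

The values $\mathrm{val}_{\Phi^n}(G)$ are nonincreasing. Choose a $\Phi^n$-equilibrium within $1/n$ of optimal, and let $\mu$ be the weak limit of a subsequence. By continuity, no listed transformation is profitable under $\mu$, and $\mu$ pays player 1 exactly $\lim_n\mathrm{val}_{\Phi^n}(G)$.

Rational polynomials are dense in $L^1$ of each marginal of $\mu$, and projection is nonexpansive. So the listed transformations approximate every measurable transformation in $L^1$. Since payoffs are Lipschitz, $\mu$ is a CE.

(c) Run such an algorithm on the $k$th game. If $k\in H$, its output has $\mathrm{val}_\Phi<1$. Otherwise $\mathrm{val}_\Phi\ge1$. By (a), we could decide $H$. □

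Parts (a) and (b) also show that the games with $\mathrm{val}(G)<1/2$ are recursively enumerable. So, in the settings of Theorems 5(b) and 6, this threshold problem is exactly as hard as the halting problem.

## 5. Discussion

The restriction to polyhedral action sets in the corner game and in finite-element regret cannot be removed. For every polytope, finite elements use the fewest features that span the affine functions and guarantee correlated equilibrium payoffs. For every other compact convex set, no finite number is enough. If that set is semialgebraic, then with enough players no algorithm of any kind can approximate the best such payoff.

The same holds for the worst payoff. Player 1 in Theorem 5 cannot affect its own payoff, so negating that payoff leaves the equilibria unchanged. Thus the payoff that convergence to correlated equilibrium guarantees to an agent is also uncomputable.

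These results concern the whole set of exact correlated equilibria. They do not obstruct finding one of them, since a Nash equilibrium can be computed by quantifier elimination. Nor do they obstruct minimizing swap regret. Our games rely on exact indifferences, and we make no claim about generic payoffs.

The number of players in Theorem 5 is large, while the action sets in Theorem 6 are built for the purpose. We do not know whether the best correlated equilibrium payoff is computable when there are two players and each chooses from a Euclidean ball.

## References

Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., & Zhang, B. H. (2026). The complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Cheval, V., Horn, F., Paul, S., & Shirmohammadi, M. (2025). On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

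Conitzer, V., & Sandholm, T. (2008). New complexity results about Nash equilibria. *Games and Economic Behavior*, *63*, 621–641.

Dagan, Y., Daskalakis, C., Fishelson, M., & Golowich, N. (2024). From external to swap regret 2.0: An efficient reduction for large action spaces. *Symposium on Theory of Computing (STOC)*.

Diaconis, P., & Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*, *8*, 745–764.

Gordon, G. J., Greenwald, A., & Marks, C. (2008). No-regret learning in convex games. *Proceedings of the 25th International Conference on Machine Learning*.

Klee, V. (1959). Some characterizations of convex polyhedra. *Acta Mathematica*, *102*, 79–107.

Minsky, M. (1967). *Computation: Finite and infinite machines*. Prentice-Hall.

Peng, B., & Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *Symposium on Theory of Computing (STOC)*.

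Rockafellar, R. T. (1970). *Convex analysis*. Princeton University Press.

Stein, N. D., Ozdaglar, A., & Parrilo, P. A. (2011a). Structure of extreme correlated equilibria: A zero-sum example and its implications. *International Journal of Game Theory*, *40*. arXiv:1002.0035.

Stein, N. D., Parrilo, P. A., & Ozdaglar, A. (2011b). Correlated equilibria in continuous games: Characterization and computation. *Games and Economic Behavior*, *71*. arXiv:0812.4279.

Stoltz, G., & Lugosi, G. (2007). Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, *59*, 187–208.

von Stengel, B., & Forges, F. (2008). Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research*, *33*, 1002–1022.
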